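\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{array}
\usepackage{cite}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Optimal Packet Delay Bound for a FIFO System in Network Calculus: Exact Form, Uniform Approximation and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For a FIFO system with arrival curve $\alpha$ and service curve $\beta$, Jiang recently obtained a packet delay bound that improves on the horizontal deviation. We determine the best possible bound for any unbounded curves and any set of admissible packet lengths. It never exceeds Jiang's bound. When a minimum packet length is known, it can be finite where Jiang's bound is infinite, even for sub-additive $\alpha$. The optimal bound involves arbitrarily long packet sequences. We prove that sequences carrying $O(\varepsilon^{-7})$ times the maximum packet length already yield a valid bound that is at most the exact worst case under $\beta/(1+\varepsilon)$, with a constant independent of the curves. We also prove that exact evaluation is impossible in general: given a piecewise-linear arrival curve and a minimum packet length, it is undecidable whether the delay at one constant-rate server is bounded. Explicit formulas are given for concave arrival curves and for an example with two sliding windows, and are applied to time-sensitive networking (TSN).
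\end{abstract}

\section{Introduction}

Network calculus turns an arrival curve $\alpha$ and a service curve $\beta$ into worst-case guarantees \cite{Chang00,NetCal,DNC}. Its standard delay guarantee, the horizontal deviation of the two curves, takes no account of packets. Mohammadpour, Stai and Le Boudec sharpened it for elements with a known transmission rate. They proved tightness for concave $\alpha$ and rate-latency $\beta$ when packets may be arbitrarily short \cite{Ehsan19}, and for sub-additive constraints on the number of packets with Lipschitz $\beta$ \cite{Ehsan23}. Jiang \cite{Jiang26} then gave, for any FIFO system, a bound that uses only the two curves and either the length of the packet or the minimum packet length. That bound is also used in his later calculus for TSN traffic \cite{Jiang26b}.

This leaves the question of which bound is the best that such information allows. Tightness proofs usually packetize a greedy fluid source. This preserves the arrival curve when it is concave \cite[Sec.~1.7]{NetCal}, or when it is sub-additive with values in the multiples of a common packet length. Such curves are called achievable in \cite{Reorder}. For other curves, there may be no packet flow that even reaches the long-term rate of $\alpha$.

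We treat the question without any achievability assumption and obtain three results. Theorem~\ref{th-1} expresses the exact worst-case packet delay as an optimization over packet sequences, of which Jiang's bound is a relaxation. Its proof is short and builds on known max-plus descriptions of the two curves \cite{Chang00,LB18}. The main technical work is in the other two results. Theorem~\ref{th-2} shows that sequences of bounded volume give a bound that is optimal up to a factor $1+\varepsilon$ in the service curve, however long the busy periods are. Theorem~\ref{th-3} shows that no algorithm decides whether the exact value is finite, already for one flow at one constant-rate server. To our knowledge, neither has a counterpart in the literature.

Section~\ref{sec-2} fixes the model. Section~\ref{sec-3} relates the curves to packet sequences. The optimal bound and its approximation are derived and exemplified in Section~\ref{sec-4}, and undecidability is proved in Section~\ref{sec-5}. Section~\ref{sec-6} is a TSN case study, and Section~\ref{sec-7} concludes.

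\section{System Model and Existing Delay Bounds}\label{sec-2}

\subsection{The System}
We use the model of \cite{Jiang26}. Packets $n=1,2,\dots$ cross a lossless FIFO system, and finitely many arrive in any bounded interval. Packet $n$ has length $l(n)$, arrives as a whole at $a(n)$ and departs as a whole at $d(n)$. Its delay is $D(n)=d(n)-a(n)$. We write $L(m,n)=\sum_{k=m}^{n-1}l(k)$.

Let $A(t)$ and $A^*(t)$ be the amounts of data that arrive and depart strictly before $t$. For all $0\le s\le t$,
\begin{align}
A(t)-A(s)&\le\alpha(t-s),\label{eq-ac}\\
A^*(t)&\ge\inf_{0\le u\le t}\{A(u)+\beta(t-u)\}.\label{eq-sc}
\end{align}
Throughout, $\alpha$ and $\beta$ are non-negative, non-decreasing and unbounded, $\alpha$ is finite-valued, and $\beta(0)=0$.

Packet lengths belong to a non-empty set $\cL\subseteq(0,\alpha(0_+)]$, and $l^{max}=\sup\cL$. If nothing is known about them, then $\cL=(0,\alpha(0_+)]$. If only a minimum length is known, then $\cL=[l^{min},\alpha(0_+)]$. Thus $\cL$ adds no hypothesis to those of \cite{Jiang26}.

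\subsection{The Classical Bound and Jiang's Bound}
The pseudo-inverses of a non-decreasing function $f$ are
\begin{align*}
f^{\downarrow}(y)&=\inf\{x\ge0:f(x)\ge y\},\\
f^{\uparrow}(y)&=\inf\{x\ge0:f(x)>y\}.
\end{align*}
We abbreviate $g=\alpha^{\downarrow}$, and note that $g(l)=0$ for $l\in\cL$. The classical bound $\Delta$ is the horizontal deviation between $\alpha$ and $\beta$. Theorem~2 of \cite{Jiang26} bounds the delay of a packet of length $l$ by
\begin{equation}\label{eq-jiang}
\Delta^{Jiang}(l)=\sup_{v\ge0}\{\beta^{\uparrow}(v)-g(v+l)\},
\end{equation}
and its Corollary~3 bounds every packet delay by $\Delta^{Jiang}(l^{min})$.

\section{Relationship between Curves and Packet Traces}\label{sec-3}

We first restate both curves in terms of packets. Part (i) below is from \cite[Theorem~1]{LB18}. The inequality in (ii) is found in \cite{Chang00,Ehsan19,Jiang26}. We give the proof since the converse is needed too.

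\begin{lemma}\label{lem-1}
(i) The input satisfies (\ref{eq-ac}) if and only if
\begin{equation}\label{eq-conf}
a(j)-a(i)\ge g(l(i)+\dots+l(j)),\quad\forall i\le j.
\end{equation}
(ii) Let $\bar d(n)=\max_{m\le n}\{a(m)+\beta^{\uparrow}(L(m,n))\}$. Then (\ref{eq-sc}) implies $d(n)\le\bar d(n)$. Conversely, for a finite input and $\eta>0$, the departure times $d(n)=\max\{a(n),\bar d(n)-\eta\}$ are FIFO and satisfy (\ref{eq-sc}).
\end{lemma}

\begin{proof}
(i) The intervals $[s,t)$ that contain packets $i,\dots,j$ have exactly the lengths greater than $a(j)-a(i)$. So (\ref{eq-ac}) says that $\alpha(x)\ge l(i)+\dots+l(j)$ for all $x>a(j)-a(i)$, which is (\ref{eq-conf}).

(ii) We may assume $t=d(n)>a(n)$. As $A$ is a left-continuous step function, the infimum in (\ref{eq-sc}) is attained at $t$ or at an arrival instant. For $u>a(n)$ we have $A^*(t)\le L(1,n)<A(u)$. The minimizer is therefore $a(m)$, where $m\le n$ is the first packet arriving at that instant. This gives $\beta(t-a(m))\le L(m,n)$, and so $t\le\bar d(n)$.

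For the converse, the given $d(n)$ is non-decreasing. Fix $t$. If all packets depart before $t$, take $u=t$ in (\ref{eq-sc}). Otherwise let $n$ be the first packet with $d(n)\ge t$, so that $A^*(t)=L(1,n)$. If $t\le a(n)$, take $u=t$ again. If not, then $t-a(m)<\beta^{\uparrow}(L(m,n))$ for some $m\le n$. Hence $\beta(t-a(m))\le L(m,n)$, and $u=a(m)$ works because $A(a(m))\le L(1,m)$.
\end{proof}

A \emph{trace} is a non-empty finite packet sequence with lengths in $\cL$ that satisfies (\ref{eq-conf}). Its \emph{volume} is the sum of its lengths, and its \emph{span} is the time from its first to its last arrival. Any run of consecutive packets in a trace is a trace. For $v\ge0$ and $l\in\cL$, define
\begin{itemize}
\item $G(v)$: the infimum of the spans of traces of volume at least $v$;
\item $G_l(v)$: the infimum of the spans of traces of volume at least $v+l$ whose last packet has length $l$.
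\end{itemize}
For prescribed lengths $l_1,\dots,l_n$, the span is least when each packet is sent as early as (\ref{eq-conf}) permits, as in the minimal regulator of \cite{LB18}. Unrolling that recursion gives the least span
\begin{equation}\label{eq-chain}
\tau(l_1,\dots,l_n)=\max_{1=i_0<\dots<i_k=n}\ \sum_{j=1}^{k}g(l_{i_{j-1}}+\dots+l_{i_j}).
\end{equation}
In particular, $G$ and $G_l$ are finite. Both are non-decreasing.

\begin{lemma}\label{lem-2}
The function $G$ is super-additive, vanishes on $[0,l^{max})$ and satisfies $G\ge g$. Moreover,
\begin{equation}\label{eq-tag}
G(v+l)\le G_l(v)\le G(v+2l^{max}).
\end{equation}
\end{lemma}

\begin{proof}
Single packets give $G=0$ on $[0,l^{max})$, and (\ref{eq-conf}) gives $G\ge g$. In a trace of volume at least $u+v$, let $j$ be the first index with $l(1)+\dots+l(j)\ge u$. The packets from $j$ onwards have volume at least $v$. The span is thus at least $G(u)+G(v)$.

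The first inequality in (\ref{eq-tag}) holds by definition. For the second, take a trace of volume at least $v+2l^{max}$ and keep its shortest, possibly empty, prefix of volume at least $v$. The other packets have volume at least $l^{max}$. Replace them by one packet of length $l$ at the last arrival time. This preserves (\ref{eq-conf}) and does not increase the span.
\end{proof}

\section{The Optimal Packet Delay Bound}\label{sec-4}

\subsection{The Exact Worst Case}

\begin{theorem}\label{th-1}
Over all FIFO systems with arrival curve $\alpha$, service curve $\beta$ and packet lengths in $\cL$, the supremum of the delay of a packet of length $l\in\cL$ is
\begin{align}
\Delta^*(l)&=\sup_{v\ge0}\{\beta^{\uparrow}(v)-G_l(v)\}\label{eq-opt}\\
&=\sup_{\substack{n\ge0\\ l_1,\dots,l_n\in\cL}}\Big\{\beta^{\uparrow}\Big(\sum_{i=1}^n l_i\Big)-\tau(l_1,\dots,l_n,l)\Big\}.\label{eq-opt2}
\end{align}
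In particular, $\Delta^*(l)\le\Delta^{Jiang}(l)$.
\end{theorem}

\begin{proof}
Let $l(n)=l$. By Lemma~\ref{lem-1}, some $m\le n$ satisfies
\[
D(n)\le\beta^{\uparrow}(L(m,n))-(a(n)-a(m)).
\]
Packets $m,\dots,n$ form a trace, so $a(n)-a(m)\ge G_l(L(m,n))$ and $D(n)\le\Delta^*(l)$.

Conversely, fix $v\ge0$ and $\eta>0$. Take a trace as in the definition of $G_l(v)$, with span at most $G_l(v)+\eta$, and serve it as in Lemma~\ref{lem-1}(ii). Its last packet has delay at least $\beta^{\uparrow}(v)-G_l(v)-2\eta$. This proves (\ref{eq-opt}). Formula (\ref{eq-opt2}) follows from (\ref{eq-chain}) and the monotonicity of $\beta^{\uparrow}$. The last claim follows from Lemma~\ref{lem-2}.
\end{proof}

Bound (\ref{eq-jiang}) results from (\ref{eq-opt2}) by keeping only the one-step chain in (\ref{eq-chain}) and letting the volume be any real number. In a longer chain, consecutive terms share a packet, whose length is counted twice. A fluid model has no such effect.

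\begin{corollary}\label{cor-1}
Suppose that the input consists of finitely many flows, that flow $i$ is constrained only by its own $\alpha_i$ and $\cL_i$, and that simultaneous arrivals may be queued in any order. Let $G^i$ and $G^i_l$ be the functions of flow $i$. The worst-case delay of a packet of length $l$ in flow $f$ is
\[
\sup_{(v_i)\ge0}\Big\{\beta^{\uparrow}\Big(\sum_i v_i\Big)-\max\Big\{G^f_l(v_f),\max_{i\ne f}G^i(v_i)\Big\}\Big\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, let $v_i$ be the volume of flow $i$ among packets $m,\dots,n-1$ in the preceding proof. For the lower bound, shift nearly optimal traces of the flows so that they end simultaneously, and queue the packet of interest last.
\end{proof}

\subsection{Bounds from Short Traces}

Formula (\ref{eq-opt}) involves traces of every volume. We now treat packets exactly only up to a volume $M>0$, and use $\alpha$ and super-additivity beyond it. Let
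\begin{equation*}
H_M(v)=\sup_{v_1+\dots+v_k=v}\ \sum_{i=1}^k\max\{g(v_i),G(v_i\wedge M)\},
\end{equation*}
where $\wedge$ is the minimum and the supremum is over all $k\ge1$ and $v_i\ge0$. This function is super-additive and non-decreasing. By Lemma~\ref{lem-2}, $g\le H_M\le G$, and $H_M=G$ on $[0,M]$. The \emph{level-$M$ bound} is
\begin{equation*}
\Delta_M(l)=\sup_{v\ge0}\big\{\beta^{\uparrow}(v)-\max\{H_M(v+l),G_l(v\wedge M)\}\big\}.
\end{equation*}

When lengths are at least $l^{min}>0$, it requires only traces of at most $\lceil M/l^{min}\rceil+1$ packets. If $\cL$ is an interval and $\alpha$ is piecewise linear, these traces are described by finitely many systems of linear inequalities. What remains is a closure and a deviation, operations of the kind treated in \cite{BT08}.

In the next theorem, a second argument indicates the service curve.

\begin{theorem}\label{th-2}
The bound $\Delta_M(l)$ is non-increasing in $M$, and
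\[
\Delta^*(l)\le\Delta_M(l)\le\Delta^{Jiang}(l).
\]
If $K\ge3$ is an integer and $M\ge6K^7l^{max}$, then for all $\alpha$, $\beta$, $\cL$ as in Section~\ref{sec-2} and all $l\in\cL$,
\begin{equation}\label{eq-approx}
\Delta_M(l;\beta)\le\Delta^*\Big(l;\frac{\beta}{1+5/K}\Big).
\end{equation}
\end{theorem}

The proof builds a long trace from copies of a short one. The difficulty is that (\ref{eq-conf}) may fail where two copies meet, and the obvious remedy of a long pause loses a constant fraction of the rate. We show that there is always a volume at which copies can be joined at little cost.

\begin{proof}
The first claims follow from the definitions and $g(v+l)\le H_M(v+l)\le G_l(v)$. For (\ref{eq-approx}), choose the data unit so that $l^{max}=1$. Put $H=H_M$ and $X=6K^6$, so that $M\ge KX$. For $x>0$ define
\begin{gather*}
s(x)=\sup_{0<u\le x\wedge X}\frac{G(u)}{u},\quad \bar s=s(X),\quad S=\frac{K\bar s}{K-1},\\
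r(x)=S-s(x),\qquad I(x)=\int_0^x r(u)\,du.
\end{gather*}
These are finite because $G=0$ on $[0,1)$. The function $r$ is non-increasing, with $S/K\le r\le S$.

\emph{Step 1: a convex minorant.} Let $\Phi(x)=\int_0^x s(u)\,du=Sx-I(x)$. We claim that
\begin{equation}\label{eq-minor}
G(x)\ge H(x)\ge\Phi(x)\ge\bar s\,(x-X).
\end{equation}
Only the middle inequality needs proof. Fix $\epsilon\in(0,1)$. We show $H(x)\ge(1-\epsilon)\Phi(x)$ by induction on $\lfloor x\rfloor$. This is trivial if $\Phi(x)=0$, which covers $x<1$. Otherwise pick $u\le x\wedge X$ with $G(u)\ge(1-\epsilon)us(x)>0$. Then $u\ge1$ and $H(u)=G(u)$, so
\begin{align*}
H(x)&\ge G(u)+H(x-u)\\
&\ge(1-\epsilon)\big(us(x)+\Phi(x-u)\big)\ge(1-\epsilon)\Phi(x).
\end{align*}
Letting $\epsilon\to0$ proves (\ref{eq-minor}).

\emph{Step 2: choosing the volume.} Fix $\eta>0$. Call $m$ \emph{good} if some trace has volume exactly $m$ and span at most $G(m)+\eta$. Every interval $[y,y+1)$ with $y>0$ contains a good number: take a nearly optimal trace for $G(y)$ and keep its shortest prefix of volume at least $y$. We claim that some good $m\in[5,6K^5]$ satisfies
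\begin{equation}\label{eq-join}
2I(m)\le mr(m)+ur(u),\quad\forall u\ge2m.
\end{equation}

If $S=0$, any good $m\in[5,6)$ will do. Otherwise let $\Psi(x)=I(x)^5/x^4$, so that
\begin{equation}\label{eq-psi}
(S/K)^5x\le\Psi(x)\le S^5x.
\end{equation}
Suppose that a good $m\ge5$ violates (\ref{eq-join}) at $u=bm$, with $b\ge2$. Since $r$ is non-increasing,
\begin{align*}
I(b^2m)&\le I(m)+(b-1)mr(m)+(b-1)ur(u)\\
&\le(2b-1)I(m).
\end{align*}
Take a good $m'\in[b^2m,b^2m+1)$. Then $m'\le\frac{21}{20}b^2m$. As $I(x)/x$ is non-increasing and $(2b-1)^5/b^8$ decreases for $b\ge2$,
\[
\Psi(m')\le\frac{21}{20}\Psi(b^2m)\le\frac{21}{20}\cdot\frac{243}{256}\,\Psi(m)\le\Psi(m).
\]
Start from a good number in $[5,6)$, and replace $m$ by $m'$ as long as (\ref{eq-join}) fails. Throughout, $\Psi(m)\le6S^5$, so (\ref{eq-psi}) gives $m\le6K^5$. Each replacement at least quadruples $m$. The process therefore stops, which proves the claim.

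For this $m$, all $u_1,u_2\in(0,m]$ and all $u\ge u_1+u_2$, we have
\begin{equation}\label{eq-join2}
I(u_1)+I(u_2)\le mr(m)+ur(u).
\end{equation}
For $u\ge2m$ this follows from (\ref{eq-join}). For $u<2m$, use $I(u_i)\le I(m)-(m-u_i)r(2m)$ and (\ref{eq-join}) at $2m$. The left side is then at most $mr(m)+(u_1+u_2)r(2m)$, and $r(2m)\le r(u)$.

\emph{Step 3: joining copies.} Take a trace of volume $m$ and span $\tau_0\le G(m)+\eta\le ms(m)+\eta$. Put $p=Sm+\eta$, so that $p-\tau_0\ge mr(m)$. Given $v>0$, send $N=\lceil v/m\rceil$ copies of this trace. They start at $t_1=0$ and
\begin{equation}\label{eq-start}
t_j=p+\max\Big\{t_{j-1},\max_{i\le j-K}\{t_i+g((j-i+1)m)\}\Big\},
\end{equation}
where an empty maximum is omitted.

We check (\ref{eq-conf}) for a run that starts in copy $i$ and ends in copy $j>i$. Its volume is $u=u_1+(j-i-1)m+u_2$, where $u_1$ and $u_2$ are its volumes in those two copies. If $j-i\ge K$, its span is at least
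\[
t_j-t_i-\tau_0\ge g((j-i+1)m)\ge g(u).
\]
If $j-i<K$, then $u\le Km\le X$. By (\ref{eq-minor}) and (\ref{eq-join2}), its span is at least
\begin{align*}
&\Phi(u_1)+\Phi(u_2)+(j-i)p-\tau_0\\
&\quad\ge Su-I(u_1)-I(u_2)+mr(m)\\
&\quad\ge Su-ur(u)=us(u)\ge G(u)\ge g(u).
\end{align*}
The copies thus form a trace, and $G(v)\le t_N+p$.

\emph{Step 4: bounding the span.} Unrolling (\ref{eq-start}) writes $t_N+p$ as a sum of terms that together account for $N$ copies. A term $p$ accounts for one copy. A term $p+g((k+1)m)$ accounts for $k\ge K$ copies. Now $p=\eta+\bar s\,mK/(K-1)$, and for $k\ge K$,
\[
\frac{K}{K-1}\le1+\frac3K,\qquad\frac{K}{K-1}+k+1\le\Big(1+\frac3K\Big)k.
\]
Hence $t_N+p\le N\eta+\bar s x+\sum_ig(x_i)$ for some non-negative numbers with $x+\sum_ix_i\le(1+3/K)Nm$. We have $\bar sx\le H(x+X)$ by (\ref{eq-minor}), and also $g\le H$, $Nm\le v+X/K$ and $N\le v/5+1$. Using super-additivity and letting $\eta\to0$, we obtain
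\[
G(v)\le H\big(X+(1+3/K)(v+X/K)\big).
\]

Let $\kappa=1+5/K$, and note that $(1+3/K)(2+X/K)\le X$. For $v\ge M$, (\ref{eq-tag}) and $M\ge KX$ give
\[
G_l(v)\le G(v+2)\le H\big((1+3/K)v+2X\big)\le H(\kappa v).
\]
For $v\le M$ we have $G_l(v)\le G_l(\kappa v\wedge M)$. Substituting $\kappa v$ for $v$ in the definition of $\Delta_M$ therefore yields
\[
\Delta_M(l;\beta)\le\sup_{v\ge0}\{\beta^{\uparrow}(\kappa v)-G_l(v)\}.
\]
Since $\beta^{\uparrow}(\kappa v)=(\beta/\kappa)^{\uparrow}(v)$, this is (\ref{eq-approx}).
\end{proof}

\subsection{Exemplification}

For concave curves, the known achievability property \cite{NetCal,Reorder} makes Theorem~\ref{th-1} explicit. Let $\mathcal V$ be the set of finite sums of lengths in $\cL$, including $0$.

\begin{proposition}\label{pr-1}
If $\alpha$ is concave on $(0,\infty)$, then $\tau(l_1,\dots,l_n)=g(l_1+\dots+l_n)$ and
\[
\Delta^*(l)=\sup_{v\in\mathcal V}\{\beta^{\uparrow}(v)-g(v+l)\}.
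\]
\end{proposition}

\begin{proof}
Send packet $j$ at time $g(l_1+\dots+l_j)$. Since $g$ is convex and $g(l_i)=0$, we get $a(j)-a(i)\ge g(l_i+\dots+l_j)$. This is a trace of span $g(l_1+\dots+l_n)$, and (\ref{eq-conf}) allows no smaller span. Now apply (\ref{eq-opt2}).
\end{proof}

So for concave $\alpha$, Jiang's bound is optimal if nothing is known about packet lengths, and otherwise loses only through rounding. For other curves the loss can be infinite.

\begin{proposition}\label{pr-2}
Let $\alpha(t)=\min\{4\lceil t/4\rceil,5\lceil t/5\rceil\}$ and $l^{min}=2$, so that $\cL=[2,4]$. Let $\beta(t)=R(t-T)^+$. The worst-case packet delay is $T+2/R$ if $R\ge4/5$, and is infinite otherwise. In contrast, $\Delta^{Jiang}(l)=\infty$ for every $R<1$.
\end{proposition}

\begin{proof}
A run of volume above $4$ has span at least $4$, and a run of volume above $5$ has span at least $5$. We show by induction on $n-m$ that
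\[
a(n)-a(m)\ge\tfrac54(L(m,n)-2).
\]
This is trivial for $n=m$. Otherwise let $w=l(m)+l(m+1)$.
\begin{itemize}
\item If $w>5$, then $a(m+1)-a(m)\ge5\ge\frac54l(m)$.
\item If $4<w\le5$, then $l(m)\le3$ and $a(m+1)-a(m)\ge4\ge\frac54l(m)$.
\item If $w=4$, both lengths are $2$. Either $n=m+1$ and the claim is trivial, or $a(m+2)-a(m)\ge5=\frac54w$.
\end{itemize}
The claim follows, so $G_l(v)\ge\frac54(v-2)^+$. For $R\ge4/5$ this gives $\Delta^*(l)\le T+2/R$. Two simultaneous packets of length $2$ give equality for $l=2$. Repeating this pair every $5$ time units satisfies (\ref{eq-ac}), and gives $\Delta^*(2)=\infty$ when $R<4/5$. Finally, $\alpha(t)\ge t$ implies $g(v)\le v$, so (\ref{eq-jiang}) is infinite when $R<1$.
\end{proof}

The sub-additive closure of this $\alpha$ is still at least $t$, and its values already lie in $\mathcal V=\{0\}\cup[2,\infty)$. Hence neither closure nor rounding makes (\ref{eq-jiang}) finite for $R<1$.

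\vspace{6pt}
\noindent\textbf{Remark 1:} {\em With the same information $(\alpha,\beta,l^{min})$, the optimal bound can be finite while Jiang's bound is infinite. Inequality (\ref{eq-approx}) fails for $\Delta^{Jiang}$ with every factor below $5/4$, whereas for $\Delta_M$ it holds with a factor that tends to $1$.}
\vspace{6pt}

The example also limits the rate of convergence. Consider the periodic pairs above, and the trace with length $3$ at time $0$ and length $2$ at times $4,5,9,10,14,\dots$. For $k\ge1$ they give $G(4k+4)\le5k$ and $G(4k+1)\le5k-1$, so $G(u)\le(5u/4-1)^+$. For $M\ge4$ it follows that $H_M(v)\le(5/4-1/M)v$, and $\Delta_M$ is infinite when $1/R>5/4-1/M$. Thus, as $M/l^{max}\to\infty$, the best universal factor in (\ref{eq-approx}) lies between $1+l^{max}/(5M)$ and $1+O((l^{max}/M)^{1/7})$. We do not determine the exact exponent.

\section{Undecidability of the Exact Bound}\label{sec-5}

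One might hope for a general formula that is both exact and as easy to evaluate as (\ref{eq-jiang}). The next theorem rules this out. In it, $\alpha$ has finitely many linear pieces with rational parameters, and may have jumps.

\begin{theorem}\label{th-3}
Let $\beta(t)=t$. From a two-counter machine one can compute a piecewise-linear $\alpha$ and an integer $l^{min}$ such that, with $\cL=[l^{min},\alpha(0_+)]$:
\begin{enumerate}
\item[(i)] if the machine does not halt, $\Delta^*(l)\le1$ for all $l\in\cL$;
\item[(ii)] if the machine halts, $\Delta^*(l^{min})=\infty$.
\end{enumerate}
Hence it is undecidable whether the worst-case packet delay is finite.
\end{theorem}

The machine starts with zero counters. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. Halting is undecidable for these machines \cite{Minsky}. Simulating machines by piecewise-linear maps is standard \cite{Blondel}. Our task is to enforce such a simulation with a single arrival curve, and to ensure that the source gains nothing by departing from it.

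We first encode the machine in \emph{words}, that is, sequences of letters $y_i\in[0,1]$. Given functions $h_2,\dots,h_P$, the \emph{tests} of a word are
\begin{equation}\label{eq-test}
y_i+y_j\le h_k(y_i+\dots+y_j),\quad 2\le k=j-i+1\le P.
\end{equation}
For a finite word $y$, let $E(y)$ be the sum of the amounts by which its tests are violated. Reversing $y$ does not change $E(y)$.

\begin{lemma}\label{lem-3}
From a two-counter machine one can compute integers $P\ge2$ and $C\ge1$, a rational $\mu\in[0,1]$, and rational piecewise-linear $2$-Lipschitz functions $h_k$ on $[0,k]$ with $-1\le Y-h_k(Y)/2\le2P$, such that:
\begin{enumerate}
\item[(i)] if the machine does not halt, every finite word satisfies $\sum_i(y_i-\mu)\le C(1+E(y))$;
\item[(ii)] if it halts, some infinite periodic word passes all tests, contains the letter $0$, and has mean greater than $\mu$.
\end{enumerate}
\end{lemma}

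\begin{proof}
All distances are in the maximum norm.

\emph{Step 1: a contraction.} Represent a configuration by the vector of the indicators $q_j$ of the control states, followed by the two counters. The halting state comes first and loops to itself. If state $j$ tests a counter with value $x$, its two branches have indicators $\min\{q_j,x\}$ and $q_j-\min\{q_j,x\}$. The next configuration is thus linear in the coordinates and these minima. Taking positive parts gives a positively homogeneous, piecewise-linear map of the non-negative orthant into itself, with a computable integer Lipschitz constant.

Divide this map by twice that constant. The result $F$ is $\frac12$-Lipschitz and maps the unit cube into itself. Let $\mathcal O$ be the orbit under $F$ of the initial configuration $\xi^0$. By homogeneity, $\mathcal O$ consists of positive multiples of the successive configurations. So the machine halts if and only if some $\xi\in\mathcal O$ has first coordinate $\xi_1>0$.

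On the unit cube, the relation
\begin{equation}\label{eq-rel}
\xi'\in\{F(\xi),\xi^0\}
\end{equation}
is a finite union of rational polytopes. Using one binary variable to select each polytope, it is the projection of a system of linear inequalities with integer coefficients in $\xi$, $\xi'$ and a binary vector $b$. A \emph{literal} is $\zeta$ or $1-\zeta$, for a variable $\zeta$. Allowing repetitions and dropping trivial inequalities, each inequality says that a sum of literals is at least a positive threshold.

\emph{Step 2: frames.} A \emph{frame} is a list of $N$ numbers in $[0,1]$. Its data entries are, in this order:
\begin{itemize}
\item two entries $\zeta,\bar\zeta$ for each coordinate of $(\xi,b)$;
\item for each inequality, one \emph{slot} for each of its literals;
\item a last slot $w$, whose literal is $\xi_1$.
\end{itemize}
A pair of \emph{sentinels} is placed before each data entry and at the end of the frame. A sequence of frames must obey these rules.
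\begin{enumerate}
\item[(a)] Both sentinels in each pair equal $1$.
\item[(b)] Each $\zeta+\bar\zeta$ equals $1$, each binary variable lies in $\{0,1\}$, and the slots of each inequality sum to its threshold.
\item[(c)] A slot plus the entry holding the complement of its literal is at most $1$. That entry is taken from the next frame if the literal involves $\xi'$, and from the same frame otherwise.
\end{enumerate}
Given (b), rule (c) says that each slot is at most its literal. The rules therefore imply (\ref{eq-rel}) for consecutive frames. They also imply that the entries of a frame sum to $B+w$, with $B$ a constant and $w\le\xi_1$. Conversely, any infinite sequence obeying (\ref{eq-rel}) extends to frames obeying the rules with $w=\xi_1$.

\emph{Step 3: the tests.} Let $P=4^{N+1}$, $\delta=1/(8N)$ and $\Gamma=\{4,4^2,\dots,4^N\}$. Write a frame $(x_1,\dots,x_N)$ as $P$ letters, with $1-\delta+\delta x_a$ at position $4^a$ and $0$ elsewhere. Call letters in $[1-\delta,1]$ \emph{high}. With
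\[
\mu=(N(1-\delta)+\delta B)/P,
\]
a written frame that obeys the rules has sum $P\mu+\delta w$.

A sum of at most three elements of $\Gamma$ is less than $P$, and its base-$4$ digits determine its terms. In particular, the differences $4^{a'}-4^a$ with $a\ne a'$ are distinct modulo $P$.

Assign a run of letters to each individual rule. For (a), it joins the two sentinels. For (b), it joins the sentinel just before the entries concerned to the sentinel just after them. For (c), it joins the two entries concerned. Slots come after variables in a frame, so each run has $k\le P$ letters. Different rules have different ordered pairs of endpoints, and hence different $k$. For these $k$, put
\[
h_k(Y)=\begin{cases}
\max\{1,2Y-2\}&\text{for (a)},\\
\max\{1,2-\dist(Y,Z)\}&\text{for (b)},\\
2-\delta&\text{for (c)}.
\end{cases}
\]
Here $Z$ consists of the one or two sums that the run can have when the rule holds and all sentinels equal $1$. Put $h_k=2$ for the other $k$ with $k-1\in\Gamma-\Gamma\pmod P$. All these $k-1$ are multiples of $4$, so $k=2,3,P$ are not among them. Set
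\begin{align*}
h_2(Y)&=Y-\dist(Y,\{0\}\cup[1-\delta,1]),\\
h_P(Y)&=\tfrac32-2|Y-N|,
\end{align*}
and $h_k=1$ for every remaining $k$. The stated Lipschitz and range conditions hold.

A concatenation of written frames passes all tests if and only if it obeys the rules. Indeed, it always passes the tests with $k=2$. It passes those with $k=P$, because the sum lies in $[N-\frac18,N]$ and one end is $0$. For all other $k$ we have $h_k\ge1$, so only runs with two high ends matter, and $k$ determines their positions in the frame. On those runs, the tests for (a) say that the sentinels are $1$. Given this, the other tests say exactly (b) and (c).

If the machine halts, follow $\mathcal O$ until $\xi_1>0$, return to $\xi^0$, and repeat the same frames. Since $w=\xi_1$, this proves (ii).

\emph{Step 4: the tests force the frame layout.} Let $\Omega$ be the set of words of length $Q=2P+2$ that pass all tests. It is non-empty, because the constant sequence $\xi^0$ obeys (\ref{eq-rel}). The \emph{interior} of such a word omits its first and last letters.

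In a word of $\Omega$, any $P$ consecutive letters have sum within $\frac34$ of $N$. Any two adjacent letters have sum in $\{0\}\cup[1-\delta,1]$. Since $(1-\delta)P/2>N+\frac34$, some adjacent pair is zero. A neighbor of a zero is zero or high. A neighbor of a high letter is at most $\delta$. If that neighbor were positive and interior, the letter beyond it would be at least $1-2\delta$, contradicting $h_3=1$. Propagating in both directions, every interior letter is zero or high.

Since $(N+1)(1-\delta)>N+\frac34$, any $P$ consecutive interior letters contain exactly $N$ high ones. The high positions are therefore $P$-periodic and form a set of $N$ residues. Two high letters sum to more than $\frac32$, so the tests force all differences of these residues into $\Gamma-\Gamma$.

Translate one residue to $0$, and write the other $N-1$ as $4^a-4^e$ with $a\ne e$. For two of them,
\[
(4^a-4^e)-(4^{a'}-4^{e'})\equiv4^{a''}-4^{e''}\pmod P
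\]
for some $a'',e''$. Hence $\{a,e',e''\}=\{e,a',a''\}$ as multisets, which forces $a=a'$ or $e=e'$. As this holds for every two of them, either all share $a$ or all share $e$. The residues thus form a translate of $\Gamma$ or of $-\Gamma$. When they form a translate of $\Gamma$, the complete frames in the interior obey the rules by Step~3. The other case is the reversal of this one.

\emph{Step 5: words that violate tests.} We use an error bound in the spirit of Hoffman \cite{Hoffman}. Compute a rational triangulation of $[0,1]^Q$ such that $E$ is linear on each simplex. Let $1/C_1$ be the least positive value of $E$ at a vertex. Then
\begin{equation}\label{eq-hoff}
\dist(y,\Omega)\le C_1E(y),\quad y\in[0,1]^Q.
\end{equation}
To see this, write $y$ as a convex combination of the vertices of its simplex. Those with $E>0$ have total weight at most $C_1E(y)$. Move this weight to a vertex of the simplex with $E=0$. If there is no such vertex, then $C_1E(y)\ge1$ and (\ref{eq-hoff}) is trivial.

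Now assume that the machine does not halt, and let $y$ be any finite word. Let $E_i$ be the value of $E$ on the window of $Q$ letters starting at position $i$. Then $\sum_iE_i\le QE(y)$. Call a window \emph{bad} if $C_1E_i>\frac14$. At most $4C_1QE(y)$ windows are bad.

Consider a maximal sequence of consecutive windows that are not bad. Each is within $\frac14$ of a word in $\Omega$, so its interior letters above $\frac12$ mark the high positions of that word. Successive interiors share at least $P$ positions. Hence one periodic pattern holds throughout the union $U$ of these interiors. After reversal if necessary, it is a translate of $\Gamma$. Thus $U$ splits into frames $t=1,\dots,t_0$ and fewer than $2P$ other letters.

For $t<t_0$, frames $t$ and $t+1$ form the interior of one of these windows, say window $i$. Put $\epsilon_t=C_1E_i$. Read a vector $\hat\xi^t$ from each frame $t$ by undoing the scaling and clipping to $[0,1]$, and let $\phi_t=\dist(\hat\xi^t,\mathcal O)$.

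By (\ref{eq-hoff}) and Step~4, the window is within $\epsilon_t$ of a word whose two frames obey the rules. Their vectors $\xi,\xi'$ satisfy (\ref{eq-rel}) and are within $\epsilon_t/\delta$ of $\hat\xi^t,\hat\xi^{t+1}$. Since $F$ is $\frac12$-Lipschitz, $F(\mathcal O)\subseteq\mathcal O$ and $\xi^0\in\mathcal O$, we get $\phi_{t+1}\le\phi_t/2+2\epsilon_t/\delta$. With $\phi_1\le1$, this yields
\[
\sum_t\phi_t\le2+\frac4\delta\sum_{t<t_0}\epsilon_t.
\]
The first coordinate vanishes on $\mathcal O$, so $\xi_1\le\phi_t+\epsilon_t/\delta$. For $t<t_0$, the sum of $y_j-\mu$ over frame $t$ is therefore at most
\[
\delta\xi_1+P\epsilon_t\le\delta\phi_t+(P+1)\epsilon_t.
\]
As $|y_j-\mu|\le1$, the sum over $U$ is at most $3P+2+(P+5)\sum_t\epsilon_t$.

Finally, assign position $i+1$ to window $i$. The positions assigned to our sequence of windows make up $U$ except for $2P-1$ letters. They contribute at most $5P+2+(P+5)C_1\sum_iE_i$, where $i$ ranges over that sequence. The number of such sequences is at most one more than the number of bad windows. Each bad window contributes at most $1$, and fewer than $Q$ positions are unassigned. Adding up proves (i), with $C$ computable from $P$ and $C_1$.
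\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-3}]
Take the data of Lemma~\ref{lem-3} and put
\[
l^{min}=\lambda=5P,\qquad\eta=\frac1{1+CP^2},\qquad\gamma=\lambda+\eta\mu.
\]
Define $g=0$ on $[0,\lambda+1]$. For $2\le k\le P$ and $0\le Y\le k$, let
\[
g(k\lambda+Y)=(k-1)\gamma+(1-\eta)\big(Y-h_k(Y)/2\big).
\]
Interpolate linearly between these disjoint intervals, and continue with slope $\frac12$ after $P(\lambda+1)$. The function $g$ is continuous and unbounded. It is non-decreasing by the Lipschitz and range conditions and $\gamma\ge5P$. Let $\alpha(0)=0$ and $\alpha(t)=\max\{v:g(v)\le t\}$ for $t>0$. Then $\alpha$ is piecewise linear, $\alpha^{\downarrow}=g$ and $\alpha(0_+)=\lambda+1$.

Every packet length is thus $l(i)=\lambda+y_i$ with $y_i\in[0,1]$. Define $z_i$ by
\[
a(i)=i\gamma+(1-\eta)\Big(\sum_{j<i}y_j+\frac{y_i+z_i}{2}\Big).
\]
For $2\le k=j-i+1\le P$, condition (\ref{eq-conf}) becomes
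\begin{equation}\label{eq-z}
z_j-z_i\ge y_i+y_j-h_k(y_i+\dots+y_j).
\end{equation}
By Theorem~\ref{th-1}, $\Delta^*(l)$ is the supremum of $W=L(1,n)-(a(n)-a(1))$ over traces of $n\ge1$ packets with $l(n)=l$. Substitution gives
\begin{equation}\label{eq-W}
W=\eta\sum_{i<n}(y_i-\mu)-\frac{1-\eta}{2}(y_n-y_1+z_n-z_1).
\end{equation}

Suppose that the machine does not halt. For $k=2$ the right side of (\ref{eq-z}) is non-negative, so $z$ is non-decreasing. Each increment of $z$ lies in at most $P^2/2$ tested runs. Hence $E(y)\le P^2(z_n-z_1)/2$. Apply Lemma~\ref{lem-3}(i) to $y_1,\dots,y_{n-1}$ in (\ref{eq-W}). Since $\eta CP^2=1-\eta$, the terms in $z$ cancel, and $W\le\eta C+\frac12\le1$.

Suppose that the machine halts. Take the word of Lemma~\ref{lem-3}(ii), with all $z_i=0$. Runs of at most $P$ packets satisfy (\ref{eq-conf}) by (\ref{eq-z}). A run of $k>P$ packets has span at least $(k-1)\gamma$ and volume at most $k(\lambda+1)$. It also satisfies (\ref{eq-conf}), because $\gamma-(\lambda+1)/2\ge2P$ gives
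\begin{align*}
g(k(\lambda+1))&\le(P-1)\gamma+2P+(k-P)\frac{\lambda+1}{2}\\
&\le(k-1)\gamma.
\end{align*}
Every prefix is therefore a trace. By (\ref{eq-W}), $W\to\infty$ along the prefixes that end in the letter $0$. Hence $\Delta^*(\lambda)=\infty$.
\end{proof}

At an ordinary work-conserving link of unit rate,
\[
D(n)=l(n)+\max_{m\le n}\{L(m,n)-(a(n)-a(m))\}.
\]
Boundedness of the delay is therefore undecidable for that link too.

\vspace{6pt}
\noindent\textbf{Remark 2:} {\em No algorithm can return, for all piecewise-linear $\alpha$ and $\beta$ and all $l^{min}$, a valid packet delay bound that is finite whenever the worst-case delay is finite.}

\section{Case Study}\label{sec-6}

\subsection{The Cases}
Case 1 is the TSN Talker of \cite{Jiang26}. The link rate is $c=100$ Mb/s, and the queue has a rate-latency service curve with $R=c$ and $T=243.36$ $\mu$s. Streams J and K have fixed frame sizes of 1500 and 1000 bytes. They are constrained by leaky buckets with rates 24 and 16 Mb/s and bursts of one frame.

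Case 2 enlarges the bursts to 2400 and 1600 bytes. These are the leaky buckets obtained after 300 $\mu$s of upstream jitter.

Case 3 has a single stream with frames of at least 750 bytes. It may send 1500 bytes in any half-open window of 400 $\mu$s, and 1875 bytes in any such window of 500 $\mu$s. Each limit corresponds to 30 Mb/s. The queue is guaranteed $R=25$ Mb/s, with the same $T$.

\subsection{Related Delay Bounds}
We compare with the classical bound $\Delta$ and with Jiang's per-flow bound, which is $\Delta-l/R$ in Cases 1 and 2. For these bit-level arrival curves, the bounds of \cite{Ehsan19,Ehsan23} subtract $l(1/R-1/c)$ from $\Delta$. They equal $\Delta$ in Cases 1 and 2, and are infinite in Case 3.

\subsection{Quantitative Comparison}
By Proposition~\ref{pr-1}, the least span of $k$ frames of either stream is $500(k-1)$ $\mu$s in Case 1 and $(500k-800)^+$ $\mu$s in Case 2. Serving $k$ frames of both streams at rate $R$ takes $200k$ $\mu$s. In both cases, Corollary~\ref{cor-1} therefore gives $T+200\,\mu\mathrm{s}-l/R$. Case 3 is Proposition~\ref{pr-2} in units of 375 bytes and 100 $\mu$s. Table~\ref{tb-cmp} collects the results.

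\begin{table}[th!]
\caption{Bounds on the maximum packet delay (in $\mu$s)}\label{tb-cmp}
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
Case & Stream & Classical & Jiang \cite{Jiang26} & Optimal\\ \hline\hline
1 & J & 443.36 & 323.36 & 323.36\\ \hline
1 & K & 443.36 & 363.36 & 363.36\\ \hline
2 & J & 563.36 & 443.36 & 323.36\\ \hline
2 & K & 563.36 & 483.36 & 363.36\\ \hline
3 & -- & $\infty$ & $\infty$ & 483.36\\ \hline
\end{tabular}
\end{table}

In Case 1, the values of \cite{Jiang26} cannot be lowered using only the curves and frame sizes. In Case 2 they drop by 120 $\mu$s. This gain is a rounding effect, and is also obtained by rounding each arrival curve down to whole frames before applying (\ref{eq-jiang}). Case 3 is out of reach of rounding. The earlier bounds need a reservation of 30 Mb/s to be finite, whereas 24 Mb/s is necessary and sufficient.

\section{Conclusion}\label{sec-7}
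We determined the worst-case packet delay of a FIFO system described by an arrival curve, a service curve and a set of packet lengths. Jiang's bound is a relaxation of it. That relaxation is exact for concave arrival curves with unrestricted lengths, but can be infinitely loose once a minimum length is known. Finiteness of the exact value is undecidable for piecewise-linear curves. Nevertheless, traces of volume about $M$ give a bound that is optimal up to a factor $1+O((l^{max}/M)^{1/7})$ in the service curve. The best exponent lies between $1/7$ and $1$, and remains open.

\end{document}
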